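# Faster Representations, Slower Heads: The Optimal Speedup in Personalized Decentralized Learning with Shared Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized decentralized learning, $N$ workers train one shared representation and $N$ local heads. The DePRL algorithm of Xiong, Yan, Wang and Li has the rate $O(1/\sqrt{NK})$ after $K$ rounds, a linear speedup. For a single shared model, variance reduction improves this rate to $(NK)^{-2/3}$ and keeps the linear speedup. We show that this improvement does not carry over to personalized models. We determine, up to absolute constants and over all randomized algorithms, the number of rounds needed to reach any pair of small tolerances on the representation gradient and the workers' head gradients. The two tolerances interact. With a constant number of head gradients per round, speeding up the representation by a factor $S$ necessarily slows down the heads by a factor of order $\sqrt S$. Under the weighting used for DePRL, the optimal rate is $N^{-1/3}K^{-2/3}$, so the optimal speedup is $\Theta(\sqrt N)$. Both statements hold even for convex heads of logarithmic dimension. If general heads must be fitted accurately, the rate $1/\sqrt{NK}$ for the representation cannot be improved at all.

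## 1 Introduction

A common response to heterogeneous data is to split a model into a representation $\phi$, shared by all workers, and a head $\theta_i$, owned by worker $i$ (Collins et al. 2021; Pillutla et al. 2022). Xiong et al. (2024) brought this model to networks without a server. In each round of their algorithm, DePRL, a worker computes $\tau$ stochastic head gradients and one stochastic representation gradient. Their criterion adds a squared representation gradient to a squared head gradient, and their learning rates give the latter the weight $N^{-1/2}$. They obtain the rate $O(1/\sqrt{NK})$.

If only the expected losses are smooth, this rate already matches the lower bounds for a shared model (Lu and De Sa 2021; Arjevani et al. 2023). However, stochastic gradients in learning come from sample losses, which can be evaluated at several points. When these losses are smooth, variance reduction gives one worker the rate $K^{-2/3}$ (Fang et al. 2018; Cutkosky and Orabona 2019). It gives $N$ workers with a shared model the rate $(NK)^{-2/3}$ (Xin, Khan and Kar 2021).

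The representation receives $NK$ gradients and each head receives $\tau K$. One would therefore expect the rates $(NK)^{-2/3}$ and $(\tau K)^{-2/3}$. This leads to the following questions.

*Can the representation and the heads attain their own optimal rates simultaneously? If not, how far can the guarantee of DePRL be improved, and how much of its speedup survives?*

In general they cannot, and we determine the exact trade-off. Our contributions are as follows.

- **Lower Bound.** We prove a lower bound for all randomized algorithms in which the cost of each block depends on the tolerance of the other. We are not aware of an earlier bound with this interaction, even for one worker.
- **Matching Algorithm.** A simple method, LazyVR, attains the bound for every $N$, every $\tau$ and every pair of small tolerances, with no logarithmic loss.
- **Optimal Speedup.** With the weight $N^{-1/2}$, the optimal speedup is $\min\{N,\tau\sqrt N\}$. The two rates predicted above are compatible only when $\tau\asymp N$.

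## 2 System Model and Problem Formulation

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $O,\Omega,\Theta,\asymp,\lesssim$ hide only absolute constants. For $x=(\phi,\theta_1,\dots,\theta_N)$ we put $\|x\|^2=\|\phi\|^2+\frac1N\sum_i\|\theta_i\|^2$. We use the same mean-square norm for any family of $N$ head vectors. The index $B\in\{\phi,\theta\}$ denotes a *block*.

**Personalized Objective.** Worker $i$ has the loss $F_i(\phi,\theta)=\mathbb E_\xi\,\ell_i(\phi,\theta;\xi)$, and the objective is
$$f(x)=\frac1N\sum_{i=1}^N F_i(\phi,\theta_i).$$
Its block gradients in the norm above are
$$d_\phi(x)=\frac1N\sum_i\nabla_\phi F_i(\phi,\theta_i),\qquad d_\theta(x)=\big(\nabla_\theta F_i(\phi,\theta_i)\big)_{i=1}^N .$$

**Rounds and Algorithms.** A round has $\tau$ *head slots* followed by one *representation slot*. In a slot, all workers act simultaneously. Worker $i$ chooses any point $(\phi,\theta)$ and either a fresh independent sample or one it has used before. It observes $\nabla_\theta\ell_i(\phi,\theta;\xi)$ in a head slot and $\nabla_\phi\ell_i(\phi,\theta;\xi)$ in a representation slot.

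These choices, and the final output $\hat x$, may depend measurably on shared randomness and on all earlier observations of all workers. A lower bound in this model therefore holds on every communication graph.

## 3 LazyVR Algorithm

The algorithm takes tolerances $\epsilon_\phi,\epsilon_\theta$ and the constants $L,\Delta,\sigma$ of Section 4.2. Throughout the paper,
$$\epsilon=\min\{\epsilon_\phi,\epsilon_\theta\}.$$
Set $T=\lceil100L\Delta(\epsilon_\phi^{-2}+\epsilon_\theta^{-2})\rceil$ and
$$\pi_B=\frac{\epsilon_B^{-2}}{\epsilon_\phi^{-2}+\epsilon_\theta^{-2}},\qquad \eta_B=\min\Big\{1,\frac{\epsilon_B^2}{\sigma\epsilon}\Big\},\qquad b_B=\Big\lceil\frac{100\,\eta_B\sigma^2}{\epsilon_B^2}\Big\rceil .$$

**Batches.** A head batch of size $b$ consists of $b$ fresh samples at each worker, averaged locally. A representation batch of size $b$ consists of $\lceil b/N\rceil$ fresh samples at each worker, averaged over the network. We write $g_B(\cdot)$ for the resulting estimate of $d_B(\cdot)$.

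**Lazy Updates.** Each block stores a gradient estimate $h_B$ and the point $y_B$ to which it refers. The estimate is refreshed only when that block is about to move.

> **Algorithm 1: LazyVR**
>
> 1. Set $x_0=y_\phi=y_\theta=0$. Set $h_B=g_B(0)$ using a batch of size $\lceil100\sigma^2/\epsilon_B^2\rceil$.
> 2. For $t=0,\dots,T-1$:
>    - Draw a block $B$ with probability $\pi_B$, using a common random seed.
>    - Using one batch of size $b_B$, set $h_B\leftarrow g_B(x_t)+(1-\eta_B)(h_B-g_B(y_B))$. Then set $y_B\leftarrow x_t$.
>    - Obtain $x_{t+1}$ by subtracting $h_B/(2L)$ from block $B$ of $x_t$.
> 3. Return $\hat x$ drawn uniformly from $x_0,\dots,x_{T-1}$.

**Remark 1.** The refresh is the STORM update of Cutkosky and Orabona (2019). What matters here is the choice of $\pi_B$, $\eta_B$ and $b_B$. Head steps need no communication, and heads are never transmitted.

## 4 Convergence Analysis

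### 4.1 Approximate Solutions

Define
$$G_\phi(x)=\|d_\phi(x)\|^2,\qquad G_\theta(x)=\|d_\theta(x)\|^2=\frac1N\sum_i\|\nabla_\theta F_i(\phi,\theta_i)\|^2 .$$
We call $x$ an *$(\epsilon_\phi,\epsilon_\theta)$-solution* if $G_\phi(x)\le\epsilon_\phi^2$ and $G_\theta(x)\le\epsilon_\theta^2$.

**Remark 2.** The quantity $G_\theta$ is the head criterion of Pillutla et al. (2022). It also appears in the proof of Xiong et al. (2024), who then weaken it to $\|\frac1N\sum_i\nabla_\theta F_i\|^2$. The weaker quantity vanishes at every stationary point of the model in which all heads are tied together, so it does not certify personalization. Our upper bound applies to both quantities. Our lower bound concerns $G_\theta$.

### 4.2 Assumptions

**Assumption 1 (Bounded Gap).** $f(0)-\inf f\le\Delta$.

**Assumption 2 (Unbiased Gradients with Bounded Variance).** For every $i$ and $z=(\phi,\theta)$, we have $\mathbb E\nabla\ell_i(z;\xi)=\nabla F_i(z)$ and $\mathbb E\|\nabla\ell_i(z;\xi)-\nabla F_i(z)\|^2\le\sigma^2$.

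**Assumption 3 (Mean-Square Smoothness).** For all $i,z,z'$, we have $\mathbb E\|\nabla\ell_i(z;\xi)-\nabla\ell_i(z';\xi)\|^2\le L^2\|z-z'\|^2$.

Assumption 3 is the standard condition for variance reduction. It implies that each $F_i$ is $L$-smooth. The dimensions of $\phi$ and $\theta$ are unrestricted.

The analysis of DePRL also assumes that $\frac1N\sum_i\|\nabla_\phi F_i-d_\phi\|^2\le\varsigma^2$ everywhere. Our algorithm does not need this heterogeneity bound, but our hard instances satisfy it.

### 4.3 Optimal Number of Rounds

For a sufficiently small absolute constant $c_0$, suppose that
$$0<\epsilon_\phi,\epsilon_\theta\le c_0\min\{\sigma,L\Delta/\sigma\}.\tag{1}$$
Define
$$\mathcal K=\frac{L\Delta}{\epsilon_\phi^2}+\frac{L\Delta\sigma^2}{N\epsilon_\phi^2(\epsilon_\phi^2+\sigma\epsilon)}+\frac{L\Delta\sigma^2}{\tau\epsilon_\theta^2(\epsilon_\theta^2+\sigma\epsilon)}.\tag{2}$$

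**Theorem 1 (Lower Bound).** *Let $N,\tau\ge1$ and assume (1). For every algorithm that uses at most $c\,\mathcal K$ rounds, there is an instance satisfying Assumptions 1–3 on which, with probability at least $0.9$, the output is not an $(\epsilon_\phi,\epsilon_\theta)$-solution. Moreover:*

1. *Every sample loss is $L$-smooth, the gradient noise is bounded by $\sigma$, and $\varsigma^2=O(L\Delta)$.*
2. *If $\epsilon_\phi\le\epsilon_\theta$, then every $F_i(\phi,\cdot)$ is convex, the heads have dimension $O(\log(NL\Delta\sigma^2/\epsilon_\theta^4))$, and $\varsigma=O(\epsilon_\theta)$.*

**Theorem 2 (Upper Bound).** *Under Assumptions 1–3 and (1), with probability at least $0.8$, LazyVR returns an $(\epsilon_\phi,\epsilon_\theta)$-solution within $C\mathcal K$ rounds. On a connected undirected graph of diameter $D\ge1$, with one exchange between neighbors per round, the same holds with the first term of (2) multiplied by $D$.*

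Thus the optimal number of rounds for success probability $0.8$ is $\Theta(\mathcal K)$. In the following corollaries, $L=\Delta=\sigma=1$.

**Corollary 1 (Weighted Criterion).** *Let $0<\omega\le1$ and $0<\delta\le c_0^2\omega$. The optimal number of rounds to reach $G_\phi+\omega G_\theta\le\delta$ is*
$$\Theta\Big(\frac1\delta+\frac{1}{\min\{N,\tau/\omega\}\,\delta^{3/2}}\Big).$$

For the weight $\omega=N^{-1/2}$ of DePRL and large $K$, the optimal rate is therefore
$$\big(\min\{N,\tau\sqrt N\}\,K\big)^{-2/3}.$$
This is faster than $1/\sqrt{NK}$. Its speedup is linear only if $\tau=\Omega(\sqrt N)$.

To compare the blocks, say that block $B$ has *speedup* $S_B$ if it reaches $\epsilon_B^2=(S_BK)^{-2/3}$ in $O(K)$ rounds. A worker training alone has $S_\phi=S_\theta=1$.

**Corollary 2 (Attainable Speedups).** *As $K\to\infty$, the pair $(S_\phi,S_\theta)$ is attainable if and only if*
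$$S_\phi\lesssim N,\qquad S_\theta\lesssim\tau,\qquad S_\phi S_\theta^2\lesssim\tau^3,\qquad S_\phi^2S_\theta\lesssim N^3 .$$

The first two conditions are the single-block limits, and the last two are the interaction. For $\tau=O(1)$, a linear speedup for the representation forces $S_\theta\lesssim N^{-1/2}$. The heads then need order $\sqrt N$ times as many rounds as those of a worker training alone.

**Corollary 3 (Accurate Heads).** *If (1) holds and $\epsilon_\theta\le\epsilon_\phi^2$, then $\Omega(1/(N\epsilon_\phi^4))$ rounds are necessary, however large $\tau$ is.*

In this regime, variance reduction cannot improve the representation rate $1/\sqrt{NK}$.

### 4.4 Intuitions and Proof Sketch

A fresh estimate of $d_B$ costs $\sigma^2/\epsilon_B^2$ samples. Variance reduction keeps it useful until the iterate has moved a distance of about $\sigma/L$, in *either* block. The block with the smaller tolerance can be forced to travel this far while $f$ falls by only $\sigma\epsilon/L$. A step of block $B$ itself lowers $f$ by about $\epsilon_B^2/L$. This suggests that $L\Delta/(\epsilon_B^2+\sigma\epsilon)$ fresh estimates can be required, as in (2).

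The hard instance realizes this count with two variables.

1. ***A key.*** It is pulled a short distance toward a target hidden in noise. Locating the target requires a fresh estimate.
2. ***A ramp.*** Placing the key exposes a long, shallow descent in a previously unknown direction. Along that descent, the next target and independent noise are switched on slowly enough to keep every sample loss smooth.

Collaboration adds two difficulties. A single lucky worker could expose a shared ramp to everyone, so early discovery must be exponentially unlikely. Also, head gradients leak information about a shared key, and $\tau$ may be huge. Gaussian targets and Gaussian noise handle both.

## 5 Conclusions

We determined the optimal round complexity of learning a shared representation and local heads to separate tolerances. The guarantee of DePRL can be improved in its dependence on $K$, but the two blocks then compete, and its linear speedup becomes a square-root speedup for constant $\tau$.

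Our hard instances are general smooth losses rather than specific neural networks. When $\epsilon_\theta<\epsilon_\phi$, their heads are non-convex and high-dimensional. We leave open the complexity for convex heads in that regime.

## Appendix A: Related Work

**Partial Personalization.** Pillutla et al. (2022), Chen et al. (2023) and Xiong et al. (2024) prove non-convex upper bounds for this objective. Hanzely, Zhao and Kolar (2021) give lower bounds that count shared and personal gradients separately. Their bounds concern strongly convex finite sums, linear-span algorithms and a single tolerance.

**Non-Convex Lower Bounds.** The closest work is Arjevani et al. (2023), who prove the bound $\Omega(L\Delta\sigma/\epsilon^3)$ for one block under mean-square smoothness. Applying that rate to each block separately yields only the first two conditions of Corollary 2. For constant $\tau$, this would allow a speedup of $N^{3/4}$ under the weight of DePRL.

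We borrow chains of hidden directions from Carmon et al. (2020). From Arjevani et al. we borrow the idea of confining noise smoothly to the current link of the chain. Bounding queries by a soft projection appears in both papers. The new ingredient is the separation of each link into a key and a ramp with different lengths and slopes.

Recent bilevel lower bounds (Gu, Wu and Yang 2026; Pan and Yang 2026) also involve two variables, but they measure a single hypergradient.

**Variance Reduction.** Our upper bound combines STORM with random block selection and the descent inequality used for PAGE (Li et al. 2021).

## Appendix B: Proof of Theorem 1

Replacing $\ell_i(z;\xi)$ by $L\sigma^{-2}\ell_i(\sigma z/L;\xi)$ changes $(L,\sigma,\Delta,\epsilon_B)$ into $(1,1,L\Delta/\sigma^2,\epsilon_B/\sigma)$. It preserves (1) and (2). We therefore take $L=\sigma=1$ in this appendix and the next.

### B.1 Construction

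Fix three smooth maps on $\mathbb R^n$ whose first two derivatives are bounded in operator norm, independently of $n$.

- The function $\chi$ is radial and non-increasing in the radius. It equals $1$ for $\|z\|\le1/4$ and $0$ for $\|z\|\ge1/2$. It satisfies $\|\nabla\chi(z)\|\ge1$ for $0.3\le\|z\|\le0.4$.
- The function $\gamma$ takes values in $[0,1]$. It equals $1$ for $\|z\|\le0.3$ and $0$ for $\|z\|\ge0.4$.
- The map $\rho:\mathbb R^n\to\mathbb R^n$ is the identity for $\|z\|\le3$. It satisfies $\|\rho(z)\|\le\min\{\|z\|,4\}$ and $\|D\rho\|\le1$.

For example, take $\rho(z)=\psi(\|z\|)z/\|z\|$, where $\psi$ is smooth and concave, equals the identity on $[0,3]$, and equals $4$ on $[6,\infty)$.

Let $\kappa\le1/4$ be a small absolute constant and $M$ a large one, both fixed below. The parameters are an integer $J\ge1$, a key slope $0<u\le\kappa$ and a ramp slope $0<w\le\kappa^2u$. Put $a=u+w/(\kappa u)$. Then
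$$u\le a\le2\kappa,\qquad w\le\kappa ua,\qquad ua=u^2+w/\kappa.\tag{3}$$

Each of the two variables, the key $X$ and the ramp $Y$, is either *shared* (part of $\phi$) or *personal* (part of the head). A block containing neither variable is a scalar on which the loss does not depend.

The ramp is $Y=(Y_1,\dots,Y_J)\in(\mathbb R^n)^J$. Its targets $r_1,\dots,r_J$ are common to all workers. Define
$$\gamma_0=1,\qquad\gamma_j=\gamma(Y_j-r_j),\qquad q_j=\gamma_{j-1}\prod_{l=j}^J(1-\gamma_l)\qquad(1\le j\le J).$$

The key of worker $i$ has targets $s_{i1},\dots,s_{iJ}$ and takes one of two forms.

- **Personal key.** Here $X\in\mathbb R^n$, the symbol $X_j$ means $X$ for every $j$, and $p_j=q_j$.
- **Shared key.** Here $X=(X_1,\dots,X_J)\in(\mathbb R^n)^J$, the targets $s_{ij}=s_j$ do not depend on $i$, and $p_j=\gamma_{j-1}$.

The unscaled loss is
$$
\begin{aligned}
H_i(X,Y)={}&\frac{u}{2a}\|X\|^2-u\sum_{j=1}^Jp_j\langle s_{ij},\rho(X_j)\rangle\\
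&+\sum_{j=1}^J\Big[\frac w2\|Y_j\|^2-w\,\chi(X_j/a-s_{ij})\langle r_j,\rho(Y_j)\rangle-Mua\,\chi(Y_j-r_j)\Big].
\end{aligned}
$$

A sample is $\xi=(\xi_1,\dots,\xi_J)$. Its components are independent $\mathcal N(0,I/n)$ vectors, each replaced by zero if its norm exceeds $2$. The sample loss
$$\tilde H_i=H_i+\sum_{j=1}^Jq_j\langle\xi_j,\rho(X_j)\rangle$$
has mean $H_i$.

Call the targets *regular* if all have norm at most $1.1$ and $\|s_{ij}-s_{il}\|>1$ whenever $j\ne l$.

### B.2 Regularity

**Lemma 1.** *We have $q_j\ge0$ and $\sum_jq_j\le1$. Along any line traversed at unit speed, $\sum_j|\dot q_j|\le C$ and $\sum_j|\ddot q_j|\le C$.*

*Proof.* Consider independent trials $0,\dots,J$ with success probabilities $\gamma_l$. Then $q_j$ is the probability that the last success is trial $j-1$. This gives the first claim.

Let $P_l=\prod_{k>l}(1-\gamma_k)$. For $l<m$, let $P_{lm}$ be the same product without the factor $k=m$. Each $q_j$ is affine in each $\gamma_l$, and trial $l$ matters only if all later trials fail. Hence
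$$\sum_j|\partial_{\gamma_l}q_j|\le2P_l,\qquad\sum_j|\partial_{\gamma_l}\partial_{\gamma_m}q_j|\le2P_{lm}.$$
Also $\sum_l\gamma_lP_l\le1$ and $\sum_{l<m}\gamma_l\gamma_mP_{lm}\le1$, because each sum adds probabilities of disjoint events.

Since $\gamma\ge0$ has a bounded Hessian, $\|\nabla\gamma\|^2\le C\gamma$. Along a unit direction $(v_l)$, this gives $|\dot\gamma_l|\le C\sqrt{\gamma_l}\,\|v_l\|$ and $|\ddot\gamma_l|\le C\|v_l\|^2$. By Cauchy–Schwarz and $P_l,P_{lm}\le1$,
$$\sum_j|\dot q_j|\le C\sum_lP_l\sqrt{\gamma_l}\,\|v_l\|\le C,$$
$$\sum_j|\ddot q_j|\le C\sum_l\|v_l\|^2+C\sum_{l<m}P_{lm}\sqrt{\gamma_l\gamma_m}\,\|v_l\|\|v_m\|\le C.\qquad\square$$

Suppose the targets are regular. We call $w\chi(X_j/a-s_{ij})\langle r_j,\rho(Y_j)\rangle$ the $j$th *coupling term*. With a shared key, different coupling terms involve disjoint variables. With a personal key, they have disjoint supports.

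In both cases their total gradient in $X_j$ has norm at most $Cw/a\le C\kappa u$. For small $\kappa$ we obtain
$$\frac1u\nabla_{X_j}H_i=\frac{X_j}a-D\rho(X_j)^{\top}t_{ij}+e_{ij},\qquad\|e_{ij}\|\le\frac1{20}.\tag{4}$$
Here $t_{ij}=\gamma_{j-1}s_j$ for a shared key and $t_{ij}=\sum_lq_ls_{il}$ for a personal key. In particular, $\|t_{ij}\|\le1.1$.

**Lemma 2.** *For small $\kappa$, there is $C_0=C_0(\kappa,M)\ge1$ such that the following hold for regular targets.*

1. *$\|\nabla^2\tilde H_i\|\le C_0$ and $\|\nabla\tilde H_i-\nabla H_i\|\le C_0$.*
2. *$H_i(0)-\inf H_i\le C_0J(u^2+w)$.*
3. *With a personal key, $H_i$ is convex in $X$.*
4. *The heterogeneity bound holds with $\varsigma\le Cu\sqrt J$. If the ramp is shared, it holds with $\varsigma\le Cu$.*

*Proof.* (1) By Lemma 1 and the product rule, the noise term has bounded first and second derivatives. The same argument bounds the Hessian of $\sum_jp_j\langle s_{ij},\rho(X_j)\rangle$ for a personal key. For a shared key, the summands of this expression involve disjoint pairs $(Y_{j-1},X_j)$, and each has a bounded Hessian. The coupling terms have total Hessian at most $Cw/a^2\le C\kappa u/a\le C$. The remaining terms have Hessians at most $u/a$, $w$ and $CMua$.

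(2) We have $H_i(0)\le0$. For $t\ge0$, we also have $\frac u{2a}t^2-1.1ut\ge-ua$ and $\frac w2t^2-1.1wt\ge-w$. Thus $H_i\ge-J(ua+w+Mua)$, and (3) applies.

(3) The Hessian in $X$ differs from $(u/a)I$ by at most $Cu+Cw/a^2\le C\kappa u/a$.

(4) If both variables lie in the same block, we may take $\varsigma=0$. If only the key is shared, (4) shows that $\nabla_XH_i$ is within $2u\sqrt J$ of the common vector $uX/a$. If only the ramp is shared, the worker-dependent part of $\nabla_YH_i$ has norm at most $C(u+w)$, by Lemma 1 and the disjoint supports. $\square$

### B.3 No Stationary Point Before the Last Ramp

Define the *error* of a shared variable as the norm of the workers' average gradient of $H_i$ in that variable. The error of a personal variable is the root mean square of their gradient norms in that variable.

**Lemma 3.** *Let the targets be regular and $M$ sufficiently large. If $\gamma_J=0$ at every worker, then the key error exceeds $u/100$ or the ramp error exceeds $w/100$.*

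*Proof.* Suppose neither holds. Call a worker *good* if $\|\nabla_XH_i\|\le u/10$ when $X$ is personal, and $\|\nabla_YH_i\|\le w/10$ when $Y$ is personal. By Markov's inequality, at least $98\%$ of the workers are good.

Apply (4), averaging it over workers if the key is shared. It shows that $\|X_j\|\le2a$ at every good worker, so $D\rho(X_j)=I$ there. It also shows that the average of $\|X_j\|$ over all workers is at most $2a$.

Fix a good worker. By the *ramp gradient* we mean its own gradient in $Y$ if $Y$ is personal, and the average gradient if $Y$ is shared. In both cases the norm is at most $w/10$.

*Step 1: no $Y_l$ satisfies $0.3\le\|Y_l-r_l\|\le0.4$.* At such a point, the term $-Mua\,\chi(Y_l-r_l)$ contributes a vector of norm at least $Mua$ to the ramp gradient in $Y_l$. By Lemma 1, the bound $\|\rho(X_j)\|\le\|X_j\|$ and the preceding estimates, all other terms contribute at most $C(ua+w)\le Cua$. This constant does not depend on $M$. For large $M$ the total exceeds $w$, a contradiction.

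Hence every $\gamma_l$ is $0$ or $1$ at every good worker.

*Step 2: a placed key forces its ramp to be completed.* Fix $j$. Let $\lambda$ be this worker's value of $\chi(X_j/a-s_{ij})$ if $Y$ is personal, and the average value if $Y$ is shared. We claim that $\lambda\ge0.98$ implies $\gamma_j=1$.

Otherwise Step 1 gives $\|Y_j-r_j\|>0.4$, so $\gamma_j$ vanishes nearby. The ramp gradient in $Y_j$ is then
$$w\big(Y_j-\lambda D\rho(Y_j)^\top r_j\big)-Mua\,\nabla\chi(Y_j-r_j).$$
If $\|Y_j\|>3$, the last term vanishes and the norm exceeds $w$. If $\|Y_j\|\le3$, then $D\rho(Y_j)=I$. Since $\chi$ is radially non-increasing, the component in the direction $Y_j-r_j$ is at least $w(0.4-0.022)$. Both cases contradict the bound $w/10$.

*Step 3: personal key.* By Step 1 and $\gamma_J=0$, there is $j\le J$ with $q_j=1$. For this index, $\gamma_j=0$. Equation (4) gives $\|X/a-s_{ij}\|\le0.15$, so $\chi(X/a-s_{ij})=1$. If $Y$ is shared, the same $j$ works for all good workers. In either case $\lambda\ge0.98$, and Step 2 gives $\gamma_j=1$, a contradiction.

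*Step 4: shared key.* Suppose $\gamma_{j-1}=1$ at all good workers, as is true for $j=1$. Averaging (4) gives
$$\|X_j/a-s_j\|\le0.01+0.05+0.022<1/4.$$
Step 2 then gives $\gamma_j=1$ at all good workers. By induction $\gamma_J=1$ at these workers, a contradiction. $\square$

We now fix $\kappa$ and $M$, so that $C_0$ is an absolute constant.

### B.4 Each Ramp Requires a Fresh Estimate

Divide time into *stages*. For a personal key, a stage has $\lfloor u^{-2}\rfloor$ slots. For a shared key, it has $1+\lfloor u^{-2}/N\rfloor$ rounds. Let $Q$ be the total number of queries available to all workers in $J$ stages. Note that $Q\ge NJ$.

**Lemma 4.** *Let $n\ge C\log(2Q)$. If the key is shared, also let $n\ge4Q$. For every algorithm that stops within $J$ stages, there are regular targets for which, with probability at least $0.9$, its output has $\gamma_J=0$ at every worker.*

*Proof.* Draw all distinct targets independently from $\mathcal N(0,I/n)$. We define an auxiliary run in which the Gaussian noise is not clipped. During stage $j$, its queries are answered using $\tilde H_i$ with the factors
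$$\gamma_l,\qquad\chi(Y_l-r_l),\qquad\chi(X_l/a-s_{il})\qquad(l\ge j)$$
replaced by zero.

Call a query of worker $i$ in stage $j$ *premature* if, for some $l\ge j$,
$$\|Y_l-r_l\|\le\tfrac12\quad\text{or}\quad\|X_l/a-s_{il}\|\le\tfrac12 .$$
Near any other query, the replaced factors already vanish. Thus the real and auxiliary runs coincide unless the auxiliary run makes a premature query or uses a sample that would have been clipped.

We use the following small-ball bound. Suppose a random vector has a projection, onto a subspace of dimension $n'\ge3n/4$, that is an isotropic Gaussian with variance at least $1/(2n)$ per coordinate. A Gaussian gives a ball the most mass when the ball is centered at its mean (Anderson 1955). So the vector lies in any fixed ball of radius $1/2$ with probability at most
$$\Pr\big[\|\mathcal N(0,I_{n'})\|^2\le n/2\big]\le e^{-cn}.\tag{5}$$

Consider stage $j$ of the auxiliary run. Condition on the algorithm's randomness, and on all targets and all noise components with index less than $j$. These determine the earlier stages. In the modified loss, $p_l=q_l=0$ for $l>j$, and $p_j=q_j=\gamma_{j-1}$. The remaining randomness therefore enters only through
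$$\gamma_{j-1}\,\langle\xi_j-us_{ij},\rho(X_j)\rangle.\tag{6}$$
In particular, the queries of this stage are independent of $r_l$ for $l\ge j$ and of $s_{il}$ for $l>j$. Bound (5) applies to these targets directly.

It remains to treat $s_{ij}$. We reveal additional information from which the answers can be computed.

*Personal key.* At each query, reveal the whole vector $\xi_j-us_{ij}$. At most $u^{-2}$ distinct observations of this form concern any one target $s_{ij}$. Put $V=\{0\}$.

*Shared key.* At each representation query, reveal $\xi_j-us_j$. The representation slot comes last in a round, so every query of the stage is preceded by at most $N\lfloor u^{-2}/N\rfloor\le u^{-2}$ such observations. A head query does not differentiate in $X$. By (6), it suffices to reveal the two numbers $\langle\xi_j,\rho(X_j)\rangle$ and $\langle s_j,\rho(X_j)\rangle$. Let $V$ be the span of the vectors $\rho(X_j)$ in the head queries made so far in this stage. Then $\dim V\le Q\le n/4$.

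In both cases, everything revealed is a linear measurement of jointly Gaussian vectors, chosen as a function of earlier measurements. By successive conditioning, the conditional law is the same as if these measurements had been fixed in advance. This also covers repeated use of a sample.

For fixed measurements, the components in $V$ and $V^\perp$ are independent. The component of $s_{ij}$ in $V^\perp$ is seen only through $m\le u^{-2}$ observations $\xi_j-us_{ij}$ with independent noises. Its conditional law is therefore an isotropic Gaussian with variance
$$\frac1{n(1+mu^2)}\ge\frac1{2n}$$
per coordinate. So (5) applies to $s_{ij}$ as well.

A union bound shows that a premature query occurs with probability at most $2JQe^{-cn}$. The auxiliary output is independent of $r_J$, so it has $\gamma_J=0$ at all workers except with probability $Ne^{-cn}$. By Gaussian norm concentration, irregular targets or clipping among the first $Q$ samples of any worker have probability at most $C(NJ^2+NJQ)e^{-cn}$.

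These probabilities sum to at most $0.1$. Averaging over the targets gives one regular choice with the required property. $\square$

### B.5 Completing the Proof

Fix a block $B$ and place the key in it. Place the ramp in a block whose tolerance is $\epsilon$, choosing $\phi$ in case of a tie. Set
$$\ell_i=\frac{\tilde H_i}{C_0},\qquad w=100C_0\epsilon,\qquad u=\frac{100C_0\epsilon_B}{\kappa^2},\qquad J=\Big\lfloor\frac{\Delta}{u^2+w}\Big\rfloor .$$
Then $w\le\kappa^2u$. For small $c_0$, condition (1) gives $u\le\kappa$ and $J\ge1$. Hence $J\asymp\Delta/(\epsilon_B^2+\epsilon)$.

By Lemma 2, the instance satisfies Assumptions 1–3. By Lemmas 3 and 4, an algorithm that stops within $J$ stages violates one of the two tolerances with probability at least $0.9$.

For $B=\theta$, the $J$ stages last
$$\frac{J\lfloor u^{-2}\rfloor}{\tau+1}\ge\frac{c\Delta}{\tau\epsilon_\theta^2(\epsilon_\theta^2+\epsilon)}$$
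rounds. For $B=\phi$, they last at least
$$\frac{J}{Nu^2}\ge\frac{c\Delta}{N\epsilon_\phi^2(\epsilon_\phi^2+\epsilon)}$$
rounds. These are the last two terms of (2).

For the first term, place both variables in $\phi$ and use the smaller noise level $\sigma'=\epsilon_\phi/c_0\le1$. After normalizing $\sigma'$ to one, the representation tolerance is $c_0$ and the gap is $c_0^2\Delta/\epsilon_\phi^2\ge1$. Repeat the construction with $c_0$ in place of both $\epsilon_B$ and $\epsilon$. This gives $J\asymp\Delta/\epsilon_\phi^2$ stages, each lasting at least one round.

The largest of the three terms is at least $\mathcal K/3$, which proves the lower bound. Item 1 of the theorem follows from Lemma 2 and $u^2J\le\Delta$.

For item 2, let $\epsilon_\phi\le\epsilon_\theta$, so that the ramp is shared. If the key is also shared, the head is an unused scalar and $\varsigma=0$. Otherwise the head is exactly $X\in\mathbb R^n$, and Lemma 2 gives convexity and $\varsigma=O(\epsilon_\theta)$. In this case $Q\le NJu^{-2}\le N\Delta/u^4$, so Lemma 4 allows $n=O(\log(N\Delta/\epsilon_\theta^4))$. $\square$

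## Appendix C: Proof of Theorem 2

Let $W=\sum_{t<T}\mathbb E\|x_{t+1}-x_t\|^2$. Let $\mathcal E_B$ be the expected sum of $\|h_B-d_B(x_t)\|^2$ over the steps that select $B$, with $h_B$ taken after its refresh.

**Descent.** By smoothness, a step in block $B$ satisfies
$$f(x_{t+1})\le f(x_t)-\tfrac14G_B(x_t)-\tfrac12\|x_{t+1}-x_t\|^2+\tfrac14\|h_B-d_B(x_t)\|^2 .$$
Put $\Lambda=T/(\epsilon_\phi^{-2}+\epsilon_\theta^{-2})\ge100\Delta$, so that $\pi_BT=\Lambda/\epsilon_B^2$. The block chosen at step $t$ is independent of $x_t$. Summing over $t$ therefore gives
$$\Lambda\,\mathbb E\Big[\frac{G_\phi(\hat x)}{\epsilon_\phi^2}+\frac{G_\theta(\hat x)}{\epsilon_\theta^2}\Big]+2W\le4\Delta+\mathcal E_\phi+\mathcal E_\theta.\tag{7}$$

**Distance Between Refreshes.** Fix $B$ and drop the subscript from $\pi,\eta,b,h,y$. Let $y_t$ be the stored point before step $t$, and let $R_t=\mathbb E\|x_t-y_t\|^2$. Then
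$$x_{t+1}-y_{t+1}=\mathbf 1\{B\text{ is not selected}\}\,(x_t-y_t)+(x_{t+1}-x_t).$$
Young's inequality with parameter $\pi/2$ yields
$$R_{t+1}\le(1-\pi/2)R_t+(3/\pi)\,\mathbb E\|x_{t+1}-x_t\|^2.$$
Since $R_0=0$, it follows that
$$\pi\sum_{t<T}R_t\le6W/\pi.\tag{8}$$

**Estimation Error.** Condition on the sequence of selected blocks. After a refresh from $y$ to $x$, the error equals $(1-\eta)(h-d_B(y))$ plus the conditionally centered vector
$$\eta\,\big(g_B(x)-d_B(x)\big)+(1-\eta)\big(g_B(x)-g_B(y)-d_B(x)+d_B(y)\big).$$
By Assumptions 2 and 3 and the independence of the samples, this vector has conditional second moment at most
$$\frac2b\big(\eta^2+(1-\eta)^2\|x-y\|^2\big).$$
The initial mean squared error is at most $\epsilon_B^2/100$. We unroll the recursion, sum over the refreshes, average over the block sequence and apply (8). This gives
$$\mathcal E_B\le\pi T\Big(\frac{\epsilon_B^2}{100}+\frac{2\eta}b\Big)+\frac{12(1-\eta)^2}{\eta b\pi}\,W .$$

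The first term is at most $0.03\Lambda$. The second vanishes if $\eta=1$. Otherwise $\eta=\epsilon_B^2/\epsilon$, $b\ge100/\epsilon$ and $\pi\ge\epsilon^2/(2\epsilon_B^2)$, so $\eta b\pi\ge50$. In both cases $\mathcal E_B\le0.03\Lambda+W$.

The expectation in (7) is therefore at most $0.04+0.06=0.1$. By Markov's inequality, $\hat x$ is an $(\epsilon_\phi,\epsilon_\theta)$-solution with probability at least $0.9$.

**Number of Rounds.** Block $B$ is selected $O(\Delta/\epsilon_B^2)$ times in expectation, and $b_B=O(1/(\epsilon_B^2+\epsilon))$. A representation step takes $O(1+b_\phi/N)$ rounds. A run of $m$ consecutive head steps takes at most $1+2mb_\theta/\tau$ rounds, and the number of runs is at most one more than the number of representation steps. Initialization takes
$$O\Big(1+\frac1{N\epsilon_\phi^2}+\frac1{\tau\epsilon_\theta^2}\Big)$$
rounds, which is $O(\mathcal K)$ by (1).

The expected total is thus $O(\mathcal K)$. The total exceeds ten times its expectation with probability at most $0.1$, which proves the first claim.

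On a graph of diameter $D$, an exact average can be collected and broadcast along a breadth-first tree in $2D$ rounds. The algorithm needs one average at initialization and one per representation step. This adds $O(D\Delta/\epsilon_\phi^2)$ rounds in expectation. $\square$

## Appendix D: Proofs of the Corollaries

**Corollary 1.** If $\epsilon_\phi\le\epsilon_\theta$, then
$$\mathcal K\asymp\frac1{\epsilon_\phi^2}+\frac1{N\epsilon_\phi^3}+\frac1{\tau\epsilon_\phi\epsilon_\theta^2}.$$
This is immediate when $\epsilon_\theta^2\le\epsilon_\phi$. Otherwise both this last term and the last term of (2) are at most $\epsilon_\phi^{-2}$.

A point with $G_\phi+\omega G_\theta\le\delta$ is a $(\sqrt\delta,\sqrt{\delta/\omega})$-solution. Conversely, every $(\sqrt{\delta/2},\sqrt{\delta/(2\omega)})$-solution satisfies the weighted criterion. Apply Theorem 1 to the first pair and Theorem 2 to the second. $\square$

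**Corollary 2.** Put $\epsilon_B=(S_BK)^{-1/3}$. For large $K$, condition (1) holds, $\epsilon_B^2\le\epsilon$ for both blocks, and the first term of (2) is $o(K)$. Hence
$$\frac{\mathcal K}{K}\asymp\max\Big\{\frac{S_\phi}N,\ \frac{(S_\phi^2S_\theta)^{1/3}}N,\ \frac{(S_\phi S_\theta^2)^{1/3}}\tau,\ \frac{S_\theta}\tau\Big\}.$$
The right-hand side is $O(1)$ exactly under the four stated conditions. $\square$

**Corollary 3.** Here $\epsilon\le\epsilon_\phi^2$, so the second term of (2) is at least $1/(2N\epsilon_\phi^4)$. $\square$
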